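# Global approximation of the structured distance to ambiguity in spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering splits a weighted graph into $k$ groups by means of the first $k$ eigenvectors of its Laplacian, and it is ambiguous when $\lambda_k=\lambda_{k+1}$. The structured distance to ambiguity is the Frobenius norm of the smallest change of the edge weights that produces this equality. The existing methods for this distance are local. We study its global computation on connected graphs with $n$ vertices, $m$ edges and positive rational weights. If the perturbed weights may be negative, we give a deterministic polynomial-time algorithm that, for every $k$, returns an exact coalescence within a factor $O(mn^4)$ of the nearest one. If they must remain non-negative, we obtain the factor $O(\kappa m^{3/2}n^4)$, where $\kappa$ is the ratio of the largest weight to the smallest. The linear dependence on $\kappa$ is optimal unless P = NP: for $k=n-1$ and every $\eta\in(0,1)$, the factors $n^{O(1)}\kappa^{1-\eta}$ and $2^{n^{1-\eta}}$ are NP-hard to achieve. For each fixed $k\ge2$ both distances are NP-hard to compute and, under the Exponential Time Hypothesis, have no polynomial-time constant-factor approximation.

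## 1 Introduction

Spectral clustering embeds the vertices of a graph in $\mathbb R^k$ through the first $k$ eigenvectors of the Laplacian, and then groups the embedded points [15]. The embedding is not determined when the $k$-th and $(k+1)$-st eigenvalues agree, so their difference $g_k$ is the customary indicator of stability.

The gap measures the distance to an arbitrary symmetric matrix with a double eigenvalue. Andreotti, Edelmann, Guglielmi and Lubich [1] proposed to measure instead the distance to an ambiguous Laplacian on the same graph, and computed it by a gradient system. Guglielmi and Sicilia [7] placed the norm on the weights and derived a rank-4 differential equation. For this they dropped the requirement that the perturbed weights be non-negative, which is difficult to fit into their formulation. Both methods may stop at a local minimum, and so give only upper bounds (see [1, Remark 4.1]). The recent method [8] for structured multiple eigenvalues also rests on non-convex optimization. We refer to [12] for a survey of matrix nearness problems. To our knowledge, no approximation guarantee and no hardness result was known for the distance to ambiguity.

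More is known about the componentwise distance to singularity. It is NP-hard [13], and Rump [14] estimated it within a factor linear in the dimension by products of matrix entries along cycles. Ambiguity brings further difficulties. It generically has codimension two, so the sign change of one function does not detect it. The double eigenvalue is unknown, and its position in the spectrum is prescribed. Moreover, a tiny gap may be an avoided crossing that is far from any true one.

In this paper we show that the problem without the sign constraint can nevertheless be approximated in polynomial time, within a polynomial factor that does not depend on the weights. With the sign constraint this is impossible unless P = NP, and the best factor is the ratio of the extreme weights, up to powers of $n$. The constraint set aside in [7] therefore changes the complexity of the problem.

The algorithm rests on a combinatorial test. If the test is passed, a Perron–Frobenius argument excludes every coalescence in a neighborhood of the given weights. If it fails, a coalescence exists in a polynomially larger neighborhood, inside one of a few explicit subspaces of dimension at most four.

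Several known ideas enter the proofs. The pivoting in Section 3 follows Mehrmann and Poloni [11]. The use of Perron–Frobenius theory on compound matrices goes back to Gantmacher and Krein [6], and the relevant sign patterns were classified by Mallory, Raz, Tamon and Zaslavsky [10]. Detecting a double eigenvalue by the sign change of an eigenvector along a loop is due to Longuet-Higgins [9] (see also [5]). Our reduction from satisfiability is inspired by that of Bienstock [4] for induced paths.

The results are theoretical: the constants are large, and we do not propose the algorithm as a practical replacement for the differential equations. We also leave open whether the dependence on the weights is necessary when $k$ is fixed.

Section 2 states the results. Section 3 reduces the problem, for a given eigenvalue and perturbation size, to a normal form, and Section 4 analyzes the test. Section 5 describes the algorithm. Section 6 constructs the hard examples.

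## 2 Two structured distances to ambiguity

Let $\mathscr G=(\mathscr V,\mathscr E,W)$ be a connected simple graph with $n\ge3$ vertices, $m$ edges and positive rational weights $w_e$. Put $\kappa=\max_e w_e/\min_e w_e$. If $B$ is an oriented incidence matrix with columns $b_e$, the Laplacian is
$$L(W)=\operatorname{diag}(W\mathbf 1)-W=\sum_{e}w_eb_eb_e^T .$$
Eigenvalues of symmetric matrices are ordered increasingly, and $\|\cdot\|$ is the Euclidean or spectral norm. We identify a symmetric perturbation $\Delta$ supported on the edges with its vector of entries $\delta\in\mathbb R^{\mathscr E}$. Then
$$\|\Delta\|_F=\sqrt2\,\|\delta\|,\qquad \|L(\Delta)\|\le n\|\delta\|_\infty, \tag{1}$$
where the inequality follows by comparison with the complete graph.

For $1\le k<n$, call $\Delta$ *coalescing* if $\lambda_k(L(W+\Delta))=\lambda_{k+1}(L(W+\Delta))$, and *admissible* if $W+\Delta\ge0$ entrywise. The two distances considered in [7] are
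$$\tilde d_k(W)=\min\{\|\Delta\|_F:\Delta\text{ coalescing}\},\qquad d_k(W)=\min\{\|\Delta\|_F:\Delta\text{ coalescing and admissible}\}.$$
The minima exist because $\Delta=-W$ is feasible.

**Remark 1.** The gap does not approximate these distances within any function of $n$. On the path with weights $(1,t,t,1)$, first-order perturbation theory gives $g_4=O(t^2)$ as $t\to0$. On the other hand $\tilde d_4\ge\sqrt2\,t$, since an irreducible symmetric tridiagonal matrix has simple eigenvalues.

To approximate $d$ within a factor $F$ means to compute a number in $[d,Fd]$. Running times are measured in the bit length of the input, and the perturbations returned have real algebraic entries. Our main result is the following.

**Theorem 2.1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm which, given $W$ and $k$, returns a coalescing $\Delta$ with*
$$\|\Delta\|_F\le C\,mn^4\,\tilde d_k(W).$$

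The next theorem gives the cost of the sign constraint.

**Theorem 2.2.**

1. *There are an absolute constant $C'$ and a deterministic polynomial-time algorithm which, given $W$ and $k$, returns an admissible coalescing $\Delta$ with $\|\Delta\|_F\le C'\kappa\, m^{3/2}n^4\,d_k(W)$.*
2. *For every $\eta\in(0,1)$ it is NP-hard to approximate $d_{n-1}(W)$ within the factor $\kappa/(3\cdot10^4n^4)$ on graphs with $\kappa\ge2^{n^{1-\eta}}$. In particular, the factors $n^{O(1)}\kappa^{1-\eta}$ and $2^{n^{1-\eta}}$ are NP-hard to achieve.*

For $k=1$, the number $d_1(W)^2/2$ is the minimum cut for the weights $w_e^2$, and can be computed exactly. This fails for every other fixed $k$, even when $\kappa$ is bounded.

**Theorem 2.3.** *Fix $k\ge2$ and consider complete graphs with weights in $[1/2,3/2]$. For each of $d_k$ and $\tilde d_k$, approximation to inverse-polynomial relative accuracy is NP-hard. Under the Exponential Time Hypothesis, neither has a polynomial-time constant-factor approximation.*

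**Remark 2.** The distance of [1] minimizes $\|L(\Delta)\|_F$ over the admissible coalescing perturbations. Since $\|\Delta\|_F\le\|L(\Delta)\|_F\le\sqrt n\,\|\Delta\|_F$, Theorem 2.2 holds for it too, with a loss of $\sqrt n$ in the factors.

## 3 A bounded normal form

In this section we fix a candidate $\lambda>0$ for the double eigenvalue. Given a partition $\mathscr E=I\sqcup J$, let $p=|I|$ and
$$\mathcal A_I(\lambda)=\begin{pmatrix}L(W)-\lambda\,\mathrm{Id}&B_I\\B_I^T&0\end{pmatrix}.$$
Suppose that this matrix is invertible. Then $B_I$ has independent columns, so $p<n$.

For $e\in J$ let $c_e=(b_e;0)\in\mathbb R^{n+p}$. For $e\in I$ let $c_e$ be the coordinate vector of $e$ in the second block. Let $\mathcal C$ be the matrix with columns $c_e$, and define
$$H=H(\lambda)=-\tfrac14\,\mathcal C^T\mathcal A_I(\lambda)^{-1}\mathcal C .$$
We rescale a perturbation by $z_I=\delta_I/4$ and $z_J=4\delta_J$, write $Z_I,Z_J$ for the corresponding diagonal matrices, and set
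$$K(z)=H_{II}+Z_I+H_{IJ}Z_J(\mathrm{Id}-H_{JJ}Z_J)^{-1}H_{JI}. \tag{2}$$
We denote by $\nu$ the number of negative eigenvalues and by $\rho$ the spectral radius.

**Lemma 3.1.** *Assume $\rho(H_{JJ}Z_J)<1$ and let $j=k+p-\nu(\mathcal A_I(\lambda))$. Then $\lambda_k(L(W+\Delta))=\lambda_{k+1}(L(W+\Delta))=\lambda$ if and only if $1\le j<p$ and $\lambda_j(K(z))=\lambda_{j+1}(K(z))=0$.*

*Proof.* Let $\mathcal A^s=\mathcal A_I+s\,\mathcal C_J\operatorname{diag}(\delta_J)\mathcal C_J^T$. For $s\in[0,1]$ we have
$$\det\mathcal A^s=\det\mathcal A_I\,\det(\mathrm{Id}-sH_{JJ}Z_J)\ne0,$$
so $\mathcal A^1$ has the inertia of $\mathcal A_I$. Consider
$$\begin{pmatrix}L(W)-\lambda\,\mathrm{Id}+B_J\operatorname{diag}(\delta_J)B_J^T&B_I&0\\B_I^T&0&\mathrm{Id}\\0&\mathrm{Id}&\operatorname{diag}(\delta_I)\end{pmatrix}.$$
Its leading $2\times2$ block is $\mathcal A^1$, whose Schur complement is $4K(z)$ by the Woodbury formula. Its trailing $2\times2$ block is invertible with $p$ negative eigenvalues, and has Schur complement $X=L(W+\Delta)-\lambda\,\mathrm{Id}$. Hence $X$ and $K(z)$ have the same nullity, and
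$$\nu(X)+p=\nu(\mathcal A_I)+\nu(K(z)).$$
The condition on $L(W+\Delta)$ says that $\nu(X)\le k-1$ and $\nu(X)+\dim\ker X\ge k+1$. This is the same condition for $K(z)$, with $j$ in place of $k$. ∎

The partition can be chosen so that $H$ is bounded on a whole interval.

**Lemma 3.2.** *Let $\lambda_0>0$ be rational and not an eigenvalue of $L(W)$. In polynomial time one can find $I$ such that, for all $\lambda>0$ with $|\lambda-\lambda_0|\le1/(16n^3)$, the matrix $\mathcal A_I(\lambda)$ is invertible and $|H_{ef}(\lambda)|\le1$ for all $e,f$.*

*Proof.* For $F\subseteq\mathscr E$, border $\mathcal A_I$ with $\mathcal C_F$ and a zero block. Expanding the determinant along the coordinate vectors $c_e$, $e\in F\cap I$, and their transposes gives
$$|\det(4H_{FF})|=|\det\mathcal A_{I\triangle F}|\,/\,|\det\mathcal A_I|.$$
Work at $\lambda_0$ and start from $I=\emptyset$. As long as this ratio exceeds $2$ for some $F$ with $|F|\le2$, replace $I$ by $I\triangle F$. All the determinants are rationals of polynomial length, so the process stops after polynomially many steps. At the end $|4H_{ee}|\le2$ and $(4H_{ef})^2\le6$. Thus $|H_{ef}(\lambda_0)|<3/4$.

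Let $y_e$ consist of the first $n$ components of $\mathcal A_I(\lambda)^{-1}c_e$. Multiplying the first block equation by $\mathbf 1^T$ gives $\mathbf 1^Ty_e=0$. Moreover $b_f^Ty_e$ equals $-4H_{fe}$ for $f\in J$, and $0$ or $1$ for $f\in I$. While the entries of $H$ are bounded by $1$, connectivity therefore gives $\|y_e\|_\infty\le4n$, and
$$|H_{ef}'(\lambda)|=\tfrac14|y_e^Ty_f|\le4n^3 .$$
So the bound on $H$ persists in the stated interval, as long as $\mathcal A_I$ stays invertible.

Suppose that, moving away from $\lambda_0$ in this interval, we meet a first singular point $\lambda_1$, with kernel vector $(x;x')$. Then $B_I^Tx=0$ and $\mathbf 1^Tx=0$. For $e\in J$ we have $b_e^Tx=(\lambda_1-\lambda)x^Ty_e$, which tends to $0$ as $\lambda\to\lambda_1$. Hence $x=0$, and then $x'=0$ because $B_I$ has independent columns. This is a contradiction. ∎

## 4 A combinatorial test for coalescence

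In this section $H$ is any real symmetric matrix indexed by $I\sqcup J$, with $|H_{ef}|\le1$, $p=|I|\le n$ and $|J|\le m$. We fix $1\le j<p$. A vector $z$ is a *solution* if $\rho(H_{JJ}Z_J)<1$ and $\lambda_j(K(z))=\lambda_{j+1}(K(z))=0$. We use the constants
$$\omega=\frac1{300\lceil n^{3/2}\rceil},\qquad\tau=\frac{\omega}{10n},\qquad T=\frac{10n}{\tau},\qquad\beta=\frac1{200},\qquad\varepsilon=\frac{\beta}{10m}.$$
Absolute values of matrices, and inequalities between matrices or vectors, are entrywise.

### 4.1 Formulation of the test

A *walk* is a sequence of indices $e_0,\dots,e_\ell$ with $\ell\ge1$, repetitions being allowed. For $a,b\in[0,1)$, its $(a,b)$-*weight* is $\prod_i|H_{e_{i-1}e_i}|$, multiplied by $a$ for each interior term in $I$ and by $b$ for each interior term in $J$.

Let $\gamma^{a,b}_{ef}\le1$ be the largest weight of a walk from $e$ to $f$. If $e\ne f$ and this weight is positive, a maximizing walk is called an $(a,b)$-*geodesic*. A geodesic has no repeated index, and its subwalks are geodesics.

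The matrices
$$\Sigma^a=a\,|H|_{\cdot I}(\mathrm{Id}-a|H|_{II})^{-1}|H|_{I\cdot},\qquad\Theta=\varepsilon\,|H|_{\cdot J}(\mathrm{Id}-\varepsilon|H|_{JJ})^{-1}|H|_{J\cdot}$$
sum the $(a,0)$-weights and the $(0,\varepsilon)$-weights of the walks with non-empty interior. Here $a<1/n$, and we write $\Sigma=\Sigma^\tau$. There are at most $n^s$ choices for $s$ interior terms in $I$, and at most $m^s$ in $J$. Since $\sum_{s\ge1}10^{-s}=1/9$, we obtain
$$\Sigma\le\tfrac19\gamma^{\omega,0},\qquad\Sigma^{1/T}\le\tfrac19\gamma^{\tau,0},\qquad\Theta\le\tfrac19\gamma^{0,\beta}. \tag{3}$$
A pair of distinct indices $u,v\in I$ is a *link* if $|H_{uv}|>\Sigma_{uv}$. The links form a graph on $I$.

For a symmetric matrix $K$ indexed by $I$, the additive compound $K^{[j]}$ acts on $\bigwedge^j\mathbb R^I$ by
$$x_1\wedge\dots\wedge x_j\mapsto\sum_i x_1\wedge\dots\wedge Kx_i\wedge\dots\wedge x_j .$$
Once $I$ is ordered, $K^{[j]}$ is a symmetric matrix indexed by the $j$-subsets $S\subset I$. Its diagonal entries are $\sum_{u\in S}K_{uu}$. If $S'$ arises from $S$ by replacing $u$ with $v\notin S$, then $K^{[j]}_{SS'}=(-1)^qK_{uv}$, where $q$ counts the elements of $S$ strictly between $u$ and $v$. All other entries vanish. The smallest eigenvalue of $K^{[j]}$ is simple if and only if $\lambda_j(K)<\lambda_{j+1}(K)$. In that case its eigenvector is the exterior product of the first $j$ eigenvectors of $K$.

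We think of $S$ as a placement of $j$ tokens. A *move* $S\to S'$ takes one token along a link to an empty position. Its *sign* is the sign of $-(H_{II})^{[j]}_{SS'}$, and the sign of a sequence of moves is the product of their signs.

**Definition 1.** The pair $(H,j)$ is *protected* if the following conditions hold.

- (P1) $4\Theta_{uv}\le|H_{uv}|+\Sigma_{uv}$ for all distinct $u,v\in I$.
- (P2) The graph of links is connected.
- (P3) Every closed sequence of moves is positive.

The third part of the next lemma is essentially the classification in [10].

**Lemma 4.1.**

1. *Every step of an $(\omega,0)$-geodesic between elements of $I$ is a link.*
2. *Let $u\in S$ and $v\notin S$ be joined by a path of links. Then $(S\setminus\{u\})\cup\{v\}$ is reached from $S$ by a sequence of moves consisting of one move along each link of the path.*
3. *Under (P2), one can decide (P3) in polynomial time from the links and the signs of $H$. If (P3) fails, one can find a negative closed sequence of at most $\max(6,n)$ moves.*

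*Proof.* 1. A step $\{u,v\}$ that is not a link has $|H_{uv}|\le\gamma^{\omega,0}_{uv}/9$ by (3), so it could be replaced by a heavier walk.

2\. Slide the last token on the path to $v$. If it did not start at $u$, apply induction to the path from $u$ to the position just vacated.

3\. By the definition of the compound, the sign of a closed sequence is the sign of the permutation it induces on the tokens, times the product of $\operatorname{sign}(-H_{uv})$ over its moves. This does not change if we reorder $I$ or conjugate $H$ by a diagonal sign matrix.

If $j\in\{1,p-1\}$, there are only $p$ placements, and we search directly for a negative cycle among them. Assume now $2\le j\le p-2$.

Suppose that an index $c$ is linked to three indices $u,v,w$. Keep $j-2$ tokens outside these four positions and perform
$$\{u,v\}\to\{c,v\}\to\{w,v\}\to\{w,c\}\to\{w,u\}\to\{c,u\}\to\{v,u\}.$$
Each link is used twice and two tokens are exchanged, so the sequence is negative.

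Otherwise the links form a path or a cycle. Number its vertices consecutively and conjugate so that $H_{i,i+1}<0$ for $i<p$. The moves along these links are positive, which settles the case of a path. In a cycle, all moves along $\{1,p\}$ have the same sign. If it is positive, (P3) holds. If it is negative, one such move can be undone by $p-1$ positive moves, by part 2. ∎

### 4.2 The protected case

We need a Perron–Frobenius statement that tolerates entries of the wrong sign, provided they are dominated by longer walks of the right sign.

**Lemma 4.2.** *Let $M=D+P+E$ have order at least two, with $D$ diagonal, $P\ge0$ symmetric and irreducible, and $E$ symmetric. Suppose that $\theta,\Lambda>0$ satisfy*
$$4\|D\|+3\|P\|\le\Lambda,\qquad\theta\Lambda\le\tfrac1{10},\qquad|E|\le\sum_{\ell\ge2}\theta^{\ell-1}P^\ell .$$
*Then the largest eigenvalue of $M$ is simple.*

*Proof.* For a vector $h$ with $\|h\|_\infty\le1/2$, let $\psi_h>0$ be the unit Perron vector of $D+\operatorname{diag}(\mathbf 1+h)P$. It depends continuously on $h$, and its eigenvalue is at most $\|D\|+\frac32\|P\|$. The eigenvalue equation gives $P\psi_h\le\Lambda\psi_h$, and hence $|E\psi_h|\le\frac19P\psi_h$.

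By Brouwer's theorem, the map that sends $h$ to the entrywise quotient $E\psi_h/P\psi_h$ has a fixed point. This gives $\psi>0$ and $\mu$ with
$$M\psi=\mu\psi,\qquad P\psi\le\Lambda\psi .$$

Write an arbitrary vector as $\phi_x=f_x\psi_x$, and put $\mathcal Q_X(f)=\sum_{x,y}X_{xy}\psi_x\psi_y(f_x-f_y)^2$. Then
$$2\,\phi^T(\mu\,\mathrm{Id}-M)\phi=\mathcal Q_P(f)+\mathcal Q_E(f).$$
Expand $P^\ell$ as a sum over walks, and apply the Cauchy–Schwarz inequality to the $\ell$ increments of $f$ along each walk. This yields
$$\mathcal Q_{P^\ell}(f)\le\ell\sum_{i=1}^\ell\sum_{x,y}(P^{i-1}\psi)_xP_{xy}(P^{\ell-i}\psi)_y(f_x-f_y)^2\le\ell^2\Lambda^{\ell-1}\mathcal Q_P(f).$$
Since $\sum_{\ell\ge2}\ell^210^{1-\ell}<0.6$, we get $\phi^T(\mu\,\mathrm{Id}-M)\phi\ge0.2\,\mathcal Q_P(f)$. By irreducibility, the right-hand side is positive unless $f$ is constant. ∎

**Theorem 4.3.** *If $(H,j)$ is protected, there is no solution with $\|z\|_\infty\le\varepsilon$.*

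*Proof.* Let $\|z\|_\infty\le\varepsilon$ and $K=K(z)$. The Neumann series in (2) gives $|K-H_{II}-Z_I|\le\Theta_{II}$. In particular $|K_{uu}|\le2$.

On a link, (P1) gives $|K_{uv}-H_{uv}|\le\frac12|H_{uv}|$, so $K_{uv}$ has the sign of $H_{uv}$. If $u\neq v$ do not form a link, (P1) and (3) give $|K_{uv}|\le\frac32\Sigma_{uv}\le\frac16\gamma^{\omega,0}_{uv}$. By Lemma 4.1(1), there is then a path of links $u=u_0,\dots,u_\ell=v$, with $\ell\ge2$, such that
$$|K_{uv}|\le(2\omega)^{\ell-1}\prod_{i=1}^\ell|K_{u_{i-1}u_i}|. \tag{4}$$

By (P3) there is a diagonal sign matrix $\sigma$ such that $\sigma_S\sigma_{S'}$ is the sign of the move, for every move $S\to S'$. Split
$$-\sigma K^{[j]}\sigma=D+P+E$$
into its diagonal, the entries corresponding to moves, and the rest. Then $P\ge0$, and $P$ is irreducible by (P2) and Lemma 4.1(2). The same lemma and (4) give $|E|\le\sum_{\ell\ge2}(2\omega)^{\ell-1}P^\ell$.

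We have $\|D\|\le2n$. Also $P=-\sigma K_{\rm link}^{[j]}\sigma$, where $K_{\rm link}$ keeps only the entries of $K$ on links. The eigenvalues of the compound are sums of $j$ eigenvalues, so
$$\|P\|\le\sqrt j\,\|K_{\rm link}\|_F\le\tfrac32n^{3/2}.$$
Lemma 4.2 applies with $\Lambda=13n^{3/2}$ and $\theta=2\omega$. Thus the smallest eigenvalue of $K^{[j]}$ is simple, and $\lambda_j(K)<\lambda_{j+1}(K)$. ∎

### 4.3 The unprotected case

For a placement $S$, let $z^S$ be equal to $-T$ on $S$, to $T$ on $I\setminus S$, and to $0$ on $J$. The sign of a move describes how an eigenvector is transported between two such points.

**Lemma 4.4.** *Let $S\to S'$ be a move. The smallest eigenvalue of $K(z)^{[j]}$ is simple on the segment $[z^S,z^{S'}]$. If $\psi(z)$ is a continuous unit eigenvector for it, then $\psi_S(z^S)\,\psi_{S'}(z^{S'})$ is non-zero and has the sign of the move.*

*Proof.* Let the move replace $u$ by $v$. On the segment $z_u=x$ and $z_v=-x$, with $x\in[-T,T]$. For $s\in[0,1]$, multiply all entries of $H_{II}$ except $H_{uv}$ and $H_{vu}$ by $s$. Let $K_{s,x}$ be the sum of this matrix, which has norm at most $n$, and $Z_I$.

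Suppose that $\lambda_j(K_{s,x})=\lambda_{j+1}(K_{s,x})=\mu$. Weyl's inequalities give $|x|-n\le\mu\le n-|x|$. Hence $|z_e-\mu|\ge T-n\ge1/\tau$ on $I\setminus\{u,v\}$. The corresponding block of $K_{s,x}-\mu\,\mathrm{Id}$ is invertible, and its $2\times2$ Schur complement must vanish. But by the Neumann series, the off-diagonal entry of this complement differs from $H_{uv}$ by at most $\Sigma_{uv}<|H_{uv}|$. This is impossible.

The smallest eigenvalue of $K_{s,x}^{[j]}$ is therefore simple on the whole rectangle, and $\psi$ extends continuously from the side $s=1$.

On the side $x=-T$ we have $\psi_S\ne0$. Otherwise the span of the first $j$ eigenvectors would contain a unit vector that vanishes on $S$. Its Rayleigh quotient would be at least $T-n$, whereas $\lambda_j\le n-T$. In the same way $\psi_{S'}\ne0$ on the side $x=T$. So we may compute the sign at $s=0$.

There $K_{0,x}$ is diagonal apart from one $2\times2$ block, which has one negative and one positive eigenvalue. Hence $\psi$ is supported on $\{S,S'\}$. It is the lowest eigenvector of a $2\times2$ matrix with off-diagonal entry $(H_{II})^{[j]}_{SS'}\neq0$. Its two components never vanish, and their product has the sign of the move. ∎

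**Theorem 4.5.** *If $(H,j)$ is not protected, there is a solution with $\|z_I\|_\infty\le3T$ and $\|z_J\|_\infty\le1$. Such a solution lies in one of at most $\max(6,n)$ rational subspaces of dimension at most four. These are determined explicitly by one $(\tau,\beta)$-geodesic if (P1) fails, and by the links and their signs otherwise.*

*Proof.* We start with an observation used in two of the three cases. Let $u\ne v$ in $I$ and $I'=I\setminus\{u,v\}$. Set
$$z_e=-T\ \text{ for } j-1\text{ indices } e\in I',\qquad z_e=T\ \text{ on the rest of } I'. \tag{5}$$
Suppose that $z_J$ satisfies $\rho(H_{JJ}Z_J)<1$ and $\|K(z)-Z_I\|\le T/2$. Then $K_{I'I'}$ has exactly $j-1$ negative eigenvalues and an inverse of norm at most $2/T$. Let $G$ be its $2\times2$ Schur complement in $K(z)$. The matrix $G-\operatorname{diag}(z_u,z_v)$ does not depend on $z_u,z_v$ and has norm at most $T$. So, if $G_{uv}=0$, we can choose $z_u,z_v\in[-T,T]$ with $G=0$. Then $K(z)$ has $j-1$ negative eigenvalues and nullity two, and $z$ is a solution.

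*Case 1: (P1) fails.* For a pair $e,f$ that violates (P1), inequality (3) gives
$$\gamma^{0,\beta}_{ef}\ge9\Theta_{ef}>|H_{ef}|+\Sigma_{ef}\ge\gamma^{\tau,0}_{ef}.$$
Hence a $(\tau,\beta)$-geodesic from $e$ to $f$ visits $J$. It contains a geodesic with $\ell\ge2$ steps, endpoints $u,v\in I$, and interior $Q\subseteq J$. Rename its indices $0,\dots,\ell$, call their set $\Gamma$, and put $h_a=|H_{a-1,a}|>0$. With $\gamma=\gamma^{\tau,\beta}$, we have
$$\gamma_{ab}=\beta^{b-a-1}h_{a+1}\cdots h_b\qquad(0\le a<b\le\ell).$$
Choose $z$ on $I'$ as in (5), and let
$$\widehat H=H_{\Gamma\Gamma}-H_{\Gamma I'}(Z_{I'}+H_{I'I'})^{-1}H_{I'\Gamma}.$$
By (3), $|\widehat H_{ab}-H_{ab}|\le\gamma_{ab}/9$. Therefore
$$|\widehat H_{a-1,a}|\ge\tfrac89h_a,\qquad|\widehat H_{ab}|\le\tfrac{10}9\gamma_{ab}, \tag{6}$$
and the row sums of $|\widehat H|$ and of $|H_{\Gamma\Gamma}|$ are less than $4$.

Set $z_1=t\in[-\frac1{10},\frac1{10}]$, $z=\frac1{10}$ on the rest of $Q$, and $z=0$ on $J\setminus Q$. Then $\rho(H_{JJ}Z_J)\le0.4$, and the entries of the last term in (2) have modulus at most $m/6$. So $\|K(z)-Z_I\|\le n(1+m)\le T/2$, and $G_{uv}$ is a continuous function of $t$. We show that it has opposite signs at $t=\pm\frac1{10}$.

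At these two values, $K(z)$ is the Schur complement of the $Q$ block in
$$H_{I\cup Q,\,I\cup Q}+\operatorname{diag}(Z_I,-Z_Q^{-1}).$$
Eliminating $I'$ first shows that $G$ is the Schur complement of $F_{QQ}$ in
$$F=\widehat H+\operatorname{diag}(z_u,-Z_Q^{-1},z_v).$$
Thus
$$G_{uv}=(-1)^{\ell-1}\det F'/\det F_{QQ},$$
where $F'$ consists of the rows $0,\dots,\ell-1$ and the columns $1,\dots,\ell$ of $F$. The matrix $F_{QQ}$ is strictly diagonally dominant, so its determinant has opposite signs at the two values of $t$.

To treat $F'$, put $y_b=20^b/(h_1\cdots h_b)$, with $y_0=1$, and multiply the entry $(a,b)$ by $y_b/y_a$. By (6), the moduli of the entries in row $a$ satisfy these bounds:

- the entry $(a,a+1)$ is at least $160/9>17$;
- the entries with $b>a+1$ sum to at most $\frac{200}9\sum_{s\ge1}10^{-s}<3$;
- the entry $(a,a)$, if present, is at most $10+\frac{10}9<12$;
- the entries with $b<a$ sum to at most $\frac{10}9\sum_{s\ge1}20^{-s}<1$.

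The scaled matrix is strictly diagonally dominant. So $\det F'$ has the sign of $\prod_a\widehat H_{a,a+1}$ at both values of $t$.

It follows that $G_{uv}$ vanishes for some $t$, and the observation gives a solution. It lies in the span of one fixed rational vector and the coordinate vectors of $u$, $v$ and $1$.

*Case 2: (P2) fails.* Take $u,v$ in different components of the graph of links. By Lemma 4.1(1), $\gamma^{\omega,0}_{uv}=0$. With $z_J=0$ and (5), every term in the Neumann series of $G_{uv}$ vanishes. The observation gives a solution in a subspace of dimension at most three.

*Case 3: (P2) holds and (P3) fails.* Let $S_0,\dots,S_q=S_0$ be the negative closed sequence of Lemma 4.1(3). Let $\mathcal U$ be the union of the triangles with vertices $0,z^{S_{i-1}},z^{S_i}$.

Suppose that $\lambda_j(K(z))<\lambda_{j+1}(K(z))$ throughout $\mathcal U$. Since $\mathcal U$ is star-shaped, the lowest unit eigenvector $\psi$ of $K(z)^{[j]}$ can be chosen continuously on it. By Lemma 4.4, the number
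$$\prod_{i=1}^q\psi_{S_{i-1}}(z^{S_{i-1}})\,\psi_{S_i}(z^{S_i})$$
is negative. But it is a product of squares.

Hence $\lambda_j(K(z))=\lambda_{j+1}(K(z))=\mu$ for some $z\in\mathcal U$, with $|\mu|\le T+n$. If $\mathbf 1_I$ is the indicator vector of $I$, then $z-\mu\mathbf 1_I$ is a solution with the stated bounds. It lies in one of the subspaces $\operatorname{span}(z^{S_{i-1}},z^{S_i},\mathbf 1_I)$. ∎

## 5 The approximation algorithm

It remains to search over the size of the perturbation and over the double eigenvalue. We use two standard facts [3, Chapters 10 and 13].

- (F1) Distinct eigenvalues of a rational matrix differ by at least $2^{-q}$, where $q$ is an explicit polynomial in the length of the input.
- (F2) Given finitely many rational polynomials in a fixed number of variables, one can compute a real algebraic point for each realizable pattern of their signs, together with that pattern. The time is polynomial in their number, degrees and coefficient lengths.

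If $g_k>0$, a coalescing perturbation satisfies $\|\delta\|_\infty\ge g_k/(2n)$ by (1). So (F1) gives a list $\mathcal R$ of polynomially many powers of two, one of which lies in $[\|\delta_\star\|_\infty,2\|\delta_\star\|_\infty]$, where $\delta_\star$ is a minimizer for $\tilde d_k$.

Let $w_\circ$ be the least weight such that deleting all edges of weight at most $w_\circ$ leaves at least $k+1$ components. The perturbation $\Delta_\circ$ that deletes these edges is coalescing.

> **Algorithm 1.** Approximation of $\tilde d_k(W)$
>
> **Input:** a weight matrix $W$ and an index $k$.
> **Output:** a coalescing perturbation.
>
> 1. If $g_k=0$, return $0$. Otherwise record $\Delta_\circ$, and perform steps 2–5 for each $r\in\mathcal R$.
> 2. Put $W_r=\frac{\varepsilon}{4r}W$. Cover the set of $\lambda>0$ with $|\lambda-\lambda_{k+1}(L(W_r))|\le1$ by $O(n^3)$ intervals as in Lemma 3.2, applied to $W_r$.
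> 3. For each interval compute $I$, $H(\lambda)$ and $j$. Discard the interval unless $1\le j<|I|$.
> 4. Look for $\lambda$ in the interval such that $(H(\lambda),j)$ is not protected. If there is one, form the subspaces of Theorem 4.5 and express them in the variable $\delta$.
> 5. In each subspace look for a perturbation that is coalescing for $W_r$ and has $\|\delta\|\le13T\sqrt n$. If there is one, record it after multiplication by $4r/\varepsilon$.
> 6. Return a recorded perturbation of least norm.

*Proof of Theorem 2.1.* We first check the running time. The index $j$ is constant on each interval, because $\mathcal A_I(\lambda)$ is invertible there. The entries of $H(\lambda)$ are rational functions of polynomial degree and length, which can be computed by interpolation of determinants. By (F2) we can list their sign patterns.

For a fixed pattern, $|H|$, $\Sigma$ and $\Theta$ are again such rational functions. Protection depends only on the signs of
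$$H_{uv},\qquad|H_{uv}|-\Sigma_{uv},\qquad4\Theta_{uv}-|H_{uv}|-\Sigma_{uv}.$$
A second use of (F2), together with Lemma 4.1(3), therefore finds an unprotected $\lambda$ whenever one exists. A geodesic at this $\lambda$ is found by a shortest-path algorithm. Each of its comparisons is the sign of a polynomial of polynomial size at an algebraic number.

In step 5, the condition $\lambda_k=\lambda_{k+1}=\lambda$ depends only on the inertia of $L(W_r+\Delta)-\lambda\,\mathrm{Id}$. By Descartes' rule, the inertia is determined by the signs of the coefficients of the characteristic polynomial. These are polynomials of degree at most $n$ in at most five variables, so (F2) applies.

We now bound the output. Let $\lambda_\star$ be the double eigenvalue produced by $\delta_\star$.

Suppose first that $\lambda_\star\le0$. The edges of weight at least $w_\circ$ form at most $k$ components. A unit vector of mean zero on one of these has an entry of modulus at least $n^{-1/2}$ and an entry of the opposite sign. The Cauchy–Schwarz inequality along a path between them gives $\lambda_{k+1}(L(W))\ge w_\circ/n^2$. By (1), $\|\delta_\star\|_\infty\ge w_\circ/n^3$. Therefore
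$$\|\Delta_\circ\|_F\le\sqrt{2m}\,w_\circ\le\sqrt m\,n^3\,\tilde d_k(W).$$

Suppose now that $\lambda_\star>0$, and take $r\in\mathcal R$ with $\|\delta_\star\|_\infty\le r\le2\|\delta_\star\|_\infty$. After the scaling in step 2, the minimizer has entries of modulus at most $\varepsilon/4$. Its double eigenvalue is within $n\varepsilon/4\le1$ of $\lambda_{k+1}(L(W_r))$, so it lies in one of the intervals.

By Lemma 3.1 this interval is not discarded, and the minimizer gives a solution with $\|z\|_\infty\le\varepsilon$. By Theorem 4.3, the interval contains an unprotected $\lambda$, and step 4 finds one. By Theorem 4.5 and Lemma 3.1, one of the subspaces contains a coalescing perturbation with
$$\|\delta\|\le12T\sqrt n+\sqrt m\le13T\sqrt n .$$
Hence step 5 records a perturbation of $W$ with
$$\|\delta\|\le\frac{104\,T\sqrt n}{\varepsilon}\,\|\delta_\star\|_\infty=O(mn^4)\,\|\delta_\star\|. \qquad ∎$$

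### 5.1 The non-negative version

*Proof of Theorem 2.2(1).* Let $\Delta$ be the output of Algorithm 1. Since $\tilde d_k\le d_k$, we have $\|\Delta\|_F\le Cmn^4d_k(W)$. If $\Delta$ is admissible, we return it. Otherwise $\min_ew_e<\|\Delta\|_F$, and we return $-W$. This perturbation is admissible and coalescing, and its norm is at most $\sqrt{2m}\,\kappa\|\Delta\|_F$. ∎

## 6 Hard examples

Case 1 of Theorem 4.5 needs an edge whose weight can move in both directions. Under the sign constraint, a very light edge can essentially only grow. The first example exploits this. The second shows that some loss is unavoidable even when the constraint plays no role.

### 6.1 An example with light edges

*Proof of Theorem 2.2(2).* Consider a 3-SAT formula in which the numbers of variables and clauses add up to $N$. Let $Q=N^q$, where $q$ is a large constant, and $\ell=4NQ$. We may assume that $N$ is large.

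**The graph.** A *stage* consists of two junction vertices and some literal vertices, each joined to both junctions by a *light* edge. The left chain is a series of stages, one for each variable, with a vertex for each of its two literals. It starts at a junction $s$. The right chain has one stage for each clause, with a vertex for each of its three literals. It ends at a junction $t$. Consecutive stages share a junction.

The two chains are joined by internally disjoint paths, which we call *bridges*:

- a *main* bridge of length $\ell+1$, from the end of the left chain to the start of the right chain;
- a *reserve* bridge of length $2\ell$, from $s$ to $t$;
- a *conflict* bridge of length $\ell$, from each literal vertex on the right to the vertex of its negation on the left.

Finally we attach a pendant vertex to $s$ and another to $t$. The graph has $n=O(N^2Q)$ vertices. Light edges have weight $\xi=2^{-Q}$, and bridge edges have weight $w_0=1/(100n^2)$. The pendant weights $\alpha_s,\alpha_t$ are chosen below. Put $R=w_0/(100n)$. For large $N$ we have $3n\xi<R$. We will prove that
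$$d_{n-1}\le3n\xi\ \text{ if the formula is satisfiable},\qquad d_{n-1}>R\ \text{ otherwise}. \tag{7}$$

**The coalescence condition.** Allow light weights in $[0,2R]$, bridge weights within $R$ of $w_0$, and pendant weights in $[0.98,1.02]$. Let $L_0$ be the Laplacian of the graph without the pendant vertices. By (1), $\|L_0\|\le1/(50n)$. So the two largest eigenvalues of the full Laplacian lie in $[1.9,2.1]$, and the others are at most $1/(50n)$.

For $\lambda\in[1.9,2.1]$, let $X$ be the block of $\lambda\,\mathrm{Id}-L_0$ outside $\{s,t\}$, and let $\Phi(\lambda)$ be its $2\times2$ Schur complement. Eliminating the pendant vertices as well, we see that $\lambda_{n-1}=\lambda_n=\lambda$ if and only if
$$\Phi_{st}(\lambda)=0,\qquad\Phi_{vv}(\lambda)=\frac{\alpha_v\lambda}{\lambda-\alpha_v}\quad(v=s,t). \tag{8}$$
In the initial graph we take
$$\alpha_v=\frac{2\Phi_{vv}(2)}{2+\Phi_{vv}(2)}\in[0.99,1]. \tag{9}$$
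These are rationals of polynomial length, and they solve the last two equations of (8) at $\lambda=2$.

The cofactor expansion gives
$$\Phi_{st}=\sum_\pi(-1)^{|\pi|-1}\Big(\prod_{e\in\pi}w_e\Big)\frac{\det X_{\setminus\pi}}{\det X}.$$
Here $\pi$ runs over the simple paths from $s$ to $t$, $|\pi|$ is the length of $\pi$, and $X_{\setminus\pi}$ is $X$ without the vertices of $\pi$. By Jacobi's identity, the quotient is a principal minor of $X^{-1}$ of order $|\pi|-1$. It therefore lies between $\lambda^{1-|\pi|}$ and $(\lambda-\frac1{50n})^{1-|\pi|}$.

Define $\operatorname{wt}(\pi)=\prod_{e\in\pi}(w_e/\lambda)\ge0$, with every bridge weight replaced by $w_0$. Since $|\pi|<n$, we obtain
$$-\Phi_{st}/\lambda=\sum_\pi(-1)^{|\pi|}c_\pi\operatorname{wt}(\pi),\qquad\tfrac12\le c_\pi\le2. \tag{10}$$

Put $\varrho=w_0/\lambda\le1/100$. Every path crosses an odd number of bridges. There are at most $11N$ light edges and bridges, and hence at most $2^{11N}$ paths. So the paths with three or more bridges have total weight at most
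$$2^{11N}\varrho^{3\ell}\le\varrho^{2\ell}/10.$$
We name the other paths after their only bridge. The reserve path has even length and weight $\varrho^{2\ell}$. Conflict paths have even length, because each chain is bipartite between junctions and literal vertices. Main paths have odd length. Each main path selects a truth assignment and one literal from every clause.

**Unsatisfiable formulas.** Every main path $\pi$ selects a false literal in some clause, so two of its vertices are joined by a conflict bridge. Taking this bridge as a shortcut gives a conflict path $\pi'$. Then $\operatorname{wt}(\pi)$ equals $\varrho\operatorname{wt}(\pi')$ times the product of $w_e/\lambda$ over the light edges skipped.

Given $\pi'$, the path $\pi$ is determined by one of at most three choices in each skipped stage, and each choice contributes a factor at most $1/3$. So the total weight of the main paths is at most $\varrho\,\Omega$, where $\Omega\ge0$ is the total weight of the conflict paths. The sum (10) is therefore at least
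$$\left(\tfrac12-\tfrac15\right)\varrho^{2\ell}+\left(\tfrac12-2\varrho\right)\Omega>0 .$$
Every admissible perturbation with $\|\Delta\|_F\le R$ keeps the weights in the allowed ranges. By (8) it is not coalescing.

**Satisfiable formulas.** Let $\pi_\star$ be a main path that selects only true literals. Give its light edges the weight $\theta\xi$, with $\theta\in[0,1]$, and give all other light edges the weight $0$. Take $\lambda=2$. All conflict paths and all other main paths now have weight zero.

At $\theta=0$ the sum (10) is positive. At $\theta=1$ it is at most
$$-\tfrac12(\xi/2)^{2N}\varrho^{\ell+1}+2.2\,\varrho^{2\ell}<0,$$
because $(\xi/2)^{2N}\ge2^{-\ell}$. Hence $\Phi_{st}(2)=0$ for some $\theta$. Redefining the pendant weights by (9) gives (8).

The matrix $L_0$ has changed by at most $n\xi$ in norm. Since $\Phi(2)$ is the inverse of the $\{s,t\}$ block of $(2\,\mathrm{Id}-L_0)^{-1}$, it has changed by at most $2n\xi$. So each pendant weight has changed by at most $n\xi$. The perturbation is admissible, and $\|\Delta\|_F^2\le2(m+2n^2)\xi^2\le9n^2\xi^2$. This proves (7).

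Finally, $2^{Q-1}\le\kappa\le2^Q$, so the ratio of the two bounds in (7) is at least $\kappa/(3\cdot10^4n^4)$. Since $n=O(N^{q+2})$, a large $q$ gives $\kappa\ge2^{n^{1-\eta}}$. The last sentence of the theorem follows on applying this with $\eta/2$ in place of $\eta$. ∎

### 6.2 A dense example

For a real matrix $A$, let $\|A\|_{2\to4}=\max_{\|x\|=1}\|Ax\|_4$. Barak, Brandão, Harrow, Kelner, Steurer and Zhou [2, Theorems 2.5 and 9.4] proved that approximating this norm to inverse-polynomial relative accuracy is NP-hard. They also proved that, under the Exponential Time Hypothesis, it has no polynomial-time constant-factor approximation.

*Proof of Theorem 2.3.* Scale $A$ so that $\|A\|=1$. Then $\|A\|_{2\to4}^4$ is at least the reciprocal of the number of rows. Stack $A$ on $M$ copies of $(\mathrm{Id}-A^TA)^{1/2}/\sqrt M$, stack the result on its negative, and divide by $\sqrt2$. This gives an isometry onto a subspace $V\subset\mathbb R^N$ orthogonal to $\mathbf 1$. The number
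$$\chi=\max\{\|x\|_4^2:x\in V,\ \|x\|=1\}\ge N^{-1/2}$$
satisfies $0\le2\chi^2-\|A\|_{2\to4}^4\le1/M$. With $M$ polynomially large, it is enough to reduce from the approximation of $\chi$.

Add $s\ge\max(2N,k)$ new coordinates, where $s$ is a power of two. Put $n=N+s$ and $g=n^{-2}$. Let $Y$ be spanned by $k-1$ non-constant columns of the Sylvester–Hadamard matrix on the new coordinates. With $P_V,P_Y$ the orthogonal projectors, the matrix
$$L=n\,\mathrm{Id}-\mathbf 1\mathbf 1^T-\tfrac14P_V-\left(\tfrac14+g\right)P_Y$$
is the Laplacian of a complete graph with weights within $\frac14+g$ of $1$. It has $\lambda_k=n-\frac14-g$ and $\lambda_{k+1}=n-\frac14$. We claim that
$$\frac{g}{\sqrt{n/2}\,\chi+\sqrt k+13}\le\tilde d_k\le d_k\le\frac{g\sqrt{2s}\,\chi}{s\chi^2-1}. \tag{11}$$

For the lower bound, let $\Delta$ be coalescing and $E=L(\Delta)$. We may assume $\|\Delta\|_F\le g$, so that $\|E\|^2\le\|\Delta\|_F$ by (1). A unit vector $x\perp\mathbf 1$ satisfies $\sum_{u,v}(x_u-x_v)^4=2n\|x\|_4^4+6$. The Cauchy–Schwarz inequality then gives
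$$|x^TEx|\le\left(\sqrt{n/2}\,\|x\|_4^2+2\right)\|\Delta\|_F .$$
Unit vectors $y\in Y$ have $\|y\|_4^4\le\|y\|_\infty^2\le2k/n$. The min–max principle on $\operatorname{span}(\mathbf 1,Y)$ yields
$$\lambda_k(L+E)\le n-\tfrac14-g+(\sqrt k+2)\|\Delta\|_F .$$
Write a unit vector orthogonal to $\mathbf 1$ and $Y$ as $v+v'$, with $v\in V$ and $v'\perp V$. Its Rayleigh quotient for $L+E$ is at least
$$n-\tfrac14+v^TEv+\tfrac14\|v'\|^2-3\|E\|\|v'\|\ge n-\tfrac14+v^TEv-9\|E\|^2 .$$
Hence $\lambda_{k+1}(L+E)\ge n-\frac14-(\sqrt{n/2}\,\chi+11)\|\Delta\|_F$. The two eigenvalues are equal, which gives the lower bound in (11).

For the upper bound, let the unit vector $x\in V$ attain $\chi$. Decrease by $tx_u^2$ the weight of each edge between an old vertex $u$ and a new vertex. This perturbation has norm $t\sqrt{2s}\,\chi$. The vectors of $Y$ remain eigenvectors, now with eigenvalue $n-\frac14-g-t$.

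The least eigenvalue on the orthogonal complement of $\mathbf 1$ and $Y$ equals $n-\frac14$ at $t=0$. Testing with $x$ shows that it is at most $n-\frac14-ts\chi^2$. So the two eigenvalues meet at some $t\le g/(s\chi^2-1)\le g$. There $\lambda_2=\dots=\lambda_{k+1}$, and the perturbation is admissible. This proves (11).

Both ends of (11) equal
$$g\sqrt{2/n}\,\chi^{-1}\left(1+O\big(\sqrt{kN/s}\big)\right).$$
A polynomially large $s$ makes the relative error smaller than any prescribed inverse polynomial. Finally, on a fixed graph both distances are $1$-Lipschitz functions of $W$ in the Frobenius norm, so the weights may be rounded to rationals of polynomial length. An approximation of either distance thus gives one of $\chi$, with the same factor up to this error. The theorem follows from [2]. ∎
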